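# Shrinkage Changes the Rate of Convergence of $L_2$Boosting with Stumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the shrinkage factor $\nu$ of greedy $L_2$Boosting with stumps affects the exponent of its risk. The model is additive, with a fixed number of effective variables among $p$ and sub-Gaussian errors. The predictors are uniform, and each effective one is pairwise independent of the others. If the components are monotone and bounded, or have Lipschitz derivatives, and $p$ grows polynomially, early stopping gives squared error $n^{-2/3}+\nu^2$ up to logarithms, for $\nu\le1/8$. Conversely, take independent uniform predictors, Gaussian errors and $p$ between a power of $\log n$ and $\sqrt n$. Then there is a monotone function for which every iterate has error at least $\min\{\nu^2,(p/n^2)^{1/3}\}$, up to logarithms. Hence, for $p=n^b$ with $0<b\le1/2$, boosted regression stumps attain the minimax rate for monotone components if and only if $\nu\le n^{-1/3}$, up to logarithms. In the same setting $\pm1$-stumps miss this rate for every $\nu$.

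**Key Words:** additive model, boosting, early stopping, isotonic regression, learning rate, matching pursuit, minimax rate

**Heading:** Shrinkage and Rates of Boosting

## 1 Introduction

$L_2$Boosting fits a base learner to the current residuals and adds a fraction $\nu$ of the fit to the estimate (Friedman, 2001). For $\nu=1$ it is the matching pursuit of Mallat and Zhang (1993). Bühlmann (2002) studied its consistency with tree-type learners. He also discussed three empirical findings which consistency cannot explain:

- shrinkage sometimes helps a great deal;
- non-effective variables make a problem with little noise behave like a noisy one;
- $\pm1$-valued trees can be far less accurate than regression trees.

We prove that, for stumps, these findings are connected and show up in the rate of convergence. A large $\nu$ leaves errors in the fit which are almost uncorrelated with every stump. Boosting could repair them by running longer, but it overfits the non-effective variables first. We determine how small $\nu$ must be to prevent this, and show that no $\nu$ suffices for $\pm1$-stumps.

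Minimax rates for boosting are known for smoothing spline learners (Bühlmann and Yu, 2003). For trees, Schuler et al. (2022) obtain rates after refitting by the Lasso. Ki and Guntuboyina (2026) obtain the rate $n^{-2/3}$, up to logarithms, for constrained least squares over tree ensembles, and leave the greedy algorithm open. High-dimensional additive monotone models have been treated by explicit penalization (Fang and Meinshausen, 2012). Our estimator uses no penalty, refitting or shape constraint.

Earlier theory of shrinkage addresses other questions. Zhang and Yu (2005) use small steps to prove consistency, and Dombry and Duchamps (2021) study the limit $\nu\to0$ for randomized trees. Hastie et al. (2007) show that, for step functions of one variable, infinitesimal steps reproduce the Lasso path. Klusowski and Siegel (2023) show that shrinkage improves the noiseless approximation rate of matching pursuit over worst-case dictionaries. Closest in spirit is Tiomoko (2026). For componentwise linear boosting with $\nu=1$ and $\log p$ proportional to $n$, he shows that noise variables can block the selection of effective ones. To our knowledge, it has not been shown before that shrinkage changes the statistical rate of greedy tree boosting.

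## 2 $L_2$Boosting with stumps

The data are $(X_i,Y_i)\in[0,1]^p\times\mathbb R$, $i=1,\dots,n$. We identify a function with its vector of values at the $X_i$. We write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|$.

Fix a variable $j$, and let $a<b$ belong to the grid $\{0,1/n,\dots,1\}$. The *rank interval* $(a,b]$ consists of the observations whose rank in variable $j$, divided by $n$, lies in $(a,b]$. For a grid point $t$ put
$$h_{j,t}=\mathbf 1_{(t,1]}-(1-t),\qquad w(t)=\|h_{j,t}\|=\sqrt{t(1-t)}.$$
As a function of $x_j$, a stump jumps midway between the two neighboring observed values. We use two dictionaries of unit vectors:

- *regression stumps* $\pm h_{j,t}/w(t)$, $0<t<1$;
- *$\pm1$-stumps* $\pm(2\cdot\mathbf 1_{(t,1]}-1)$, $0\le t\le1$.

For centered residuals, the best fit from the first dictionary is the least squares tree with two terminal nodes.

**$L_2$Boosting algorithm with shrinkage $0<\nu\le1$**

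*Step 1 (initialization).* Set $F_0=\bar Y$ and $m=0$.

*Step 2.* Let $r_m=Y-F_m$. Choose $g_m$ in the dictionary to maximize $\langle r_m,g\rangle$, breaking ties arbitrarily, and call the maximum $\lambda_m$. Set $F_{m+1}=F_m+\nu\lambda_mg_m$.

*Step 3 (iteration).* Replace $m$ by $m+1$ and return to Step 2.

The training error satisfies
$$\|r_m\|^2-\|r_{m+1}\|^2=\nu(2-\nu)\lambda_m^2.\tag{2.1}$$
For upper bounds we stop when the best split gains too little:
$$\hat m(\lambda)=\min\{m:\lambda_m\le\lambda\}.$$
This is finite for $\lambda>0$, by (2.1). Regression stumps are meant unless we say otherwise.

## 3 Rates of convergence

Consider the model
$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=\mu+\sum_{j\in S}f_j(x_j),\qquad |S|=s\ge1,$$
with $S$ unknown. The risk of $F$ is $R(F)=\mathbb E_X|F(X)-f(X)|^2$, where $X$ is a new predictor. Our upper bounds use the following assumption.

**(A)** The $X_i$ are i.i.d. with uniform marginals. Coordinates $j$ and $k$ are independent whenever $k\in S$ and $j\ne k$. Given the predictors, the errors are independent with $\mathbb E e^{u\varepsilon_i}\le e^{u^2\sigma^2/2}$ for all $u$. The total variations satisfy $\sum_{j\in S}\mathrm{TV}(f_j)\le V$, where $V>0$.

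The non-effective variables may depend on each other arbitrarily. Two-class problems with an additive conditional probability are covered by $\sigma=1/2$. Put
$$\lambda^*=12(\sigma+3V)\sqrt{\log(pn)/n}+128V\nu^2.$$

**Theorem 1** *Assume (A), $\nu\le1/8$ and $n\ge n_0$, and let $\hat F=F_{\hat m(\lambda^*)}$. With probability at least $1-12n^{-3/2}$, no variable outside $S$ is used and the following bounds hold.*

*(i) If every $f_j$ is monotone, then*
$$R(\hat F)\le C(\log n)^3\Big\{n^{-2/3}+\frac{\log p}{n}+\nu^2\Big\}.$$

*(ii) If every $f_j$ is monotone or has an $M$-Lipschitz derivative, then*
$$R(\hat F)\le C(\log n)^5\Big\{\Big(\frac{\log(pn)}n\Big)^{2/3}+\nu^2\Big\}.$$

*The constants $C$ and $n_0$ depend only on $s,\sigma,V$ and $M$.*

The proof is in section 6.3. Monotone components may have jumps, and their directions need not be known.

The minimax rate for one bounded monotone function is $n^{-2/3}$ (Nemirovski et al., 1985). The term $\log(p)/n$ is the usual price for not knowing $S$ (cf. Raskutti et al., 2012). Only $\nu^2$ is due to the algorithm. The next result shows that no stopping rule can remove it, even for the simplest design.

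**(B)** The $X_i$ are i.i.d. uniform on $[0,1]^p$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with fixed $\sigma>0$, and are independent of the predictors. The dimension satisfies $(\log n)^K\le p\le\sqrt n$.

Here $K$ is an absolute constant. The proofs allow $K=90$, which we have not tried to reduce. Define
$$\theta=(p/n^2)^{1/3}=p^{1/3}n^{-2/3}.$$

**Theorem 2** *Assume (B), and let $\nu=\nu_n\in(0,1]$ be any sequence. There are nondecreasing functions $f=f^{(n)}$ of $x_1$ alone, with values in $[0,1]$, such that with probability tending to one*
$$\inf_{m\ge0}R(F_m)\ge(\log n)^{-K}\min\{\nu^2,\theta\}.$$
*If $\nu^2\le\theta(\log n)^{-K}$, this holds for the fixed function $f(x)=x_1$.*

The proof is in section 6.5. The infimum covers cross-validation, and also stopping with knowledge of $f$. Theorems 1(i) and 2 together locate the threshold.

**Corollary 1** *Assume (B) with $p=\lfloor n^b\rfloor$, $0<b\le1/2$. Consider the additive functions with at most $s$ monotone components and total variation at most $V$, where $s$ and $V\ge1$ are fixed. Up to powers of $\log n$, the worst-case rate in probability of optimally stopped $L_2$Boosting over this class is*

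- *at most $n^{-2/3}$, if $\nu\le n^{-1/3}$;*
- *exactly $\nu^2$, if $n^{-1/3}\le\nu\le n^{-(2-b)/6}$;*
- *at least $n^{-(2-b)/3}$ for all larger $\nu$, including every constant $\nu$.*

*Thus the minimax rate is attained up to logarithms if and only if $\nu\le n^{-1/3}(\log n)^{O(1)}$.*

For $p=\sqrt n$, shrinkage improves the rate from $n^{-1/2}$ or worse to $n^{-2/3}$.

**Remark 1.** Duplicating non-effective variables preserves (A) and does not change the fit. In the worst case over designs satisfying (A), the lower bound $\min\{\nu^2,n^{-1/2}\}$ therefore holds, up to logarithms, for all $p\ge\sqrt n$.

## 4 Shrinkage, $\pm1$-stumps and isotonic regression

### 4.1 Why shrinkage matters

This subsection is heuristic. Suppose that $f$ rises by one over an interval of length $\ell$. Early updates have size about $\nu$, so the fit becomes a staircase with steps of height $\nu$ and width $\nu\ell$. The remaining sawtooth has squared norm about $\nu^2\ell$. Each tooth also has area about $\nu^2\ell$, so it is not repaired until $\lambda_m$ falls to that level.

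Reaching a level $\lambda$ below $n^{-1/2}$ costs about $p/(n\lambda)^2$ in fitted noise. This cost equals $\lambda$ at $\lambda=\theta$. A sawtooth with $\nu^2\ell\le\theta$ therefore costs more to repair than to keep. Maximizing over $\ell\le1$ gives $\min\{\nu^2,\theta\}$.

### 4.2 $\pm1$-stumps

**Theorem 3** *Assume (B), and boost $\pm1$-stumps with any $\nu=\nu_n\in(0,1]$. There are functions $f(x)=\mathbf 1_{[x_1>1-\ell_n]}$, not depending on $\nu$, such that with probability tending to one*
$$\inf_{m\ge0}R(F_m)\ge(\log n)^{-K}\theta.$$

The proof is in section 6.5. This confirms, in the worst case, the inefficiency which Bühlmann (2002) expected. The cause is normalization: regression stumps divide by $w(t)$, which keeps a jump near the boundary visible.

### 4.3 Local behavior

Theorem 1 follows from a pointwise bound. Write $F_m=\bar Y+\sum_jF_{j,m}$, where $F_{j,m}$ collects the updates on variable $j$. Let $\bar f_j$ be the sample mean of $f_j$, with $f_j=0$ outside $S$, and put
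$$e_{j,m}=f_j-\bar f_j-F_{j,m}.$$
For given $j$, let $x_{(1)}<\dots<x_{(n)}$ be the observed values of that variable. Put $i^*=\min(i,n+1-i)$ and
$$\omega_i(k)=\max_{|i'-i|\le k}|f_j(x_{(i')})-f_j(x_{(i)})|,\qquad 1\le k<i^*.$$
Finally, let $L=\log(sn)$ and $\eta=6(\sigma+3V)\sqrt{L/n}$.

**Theorem 4** *Assume (A), $\nu\le1/8$ and $n\ge3$. With probability at least $1-12n^{-3/2}$, for all $\lambda\ge\lambda^*$, $j\in S$ and $1\le k<i^*$, the error $e=e_{j,\hat m(\lambda)}$ satisfies*
$$|e(x_{(i)})|\le\omega_i(k)+6\lambda\sqrt{ni^*}/k.\tag{4.1}$$
*If also $2k\le d<i^*$ and $f_j$ is monotone on $[x_{(i-d)},x_{(i+d)}]$, then*
$$|e(x_{(i)})|\le\omega_i(k)+\eta\sqrt{2n/k}+12VL\nu+12\lambda\sqrt{ni^*}/d.\tag{4.2}$$

The first two terms in (4.2) correspond to the bias and the noise of an average over $k$ neighbors. One stopping time serves all $k$ and all locations. With one effective monotone variable, the estimator can be identified more precisely.

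**Corollary 2** *In the setting of Theorem 4, let $S=\{1\}$ and let $f_1$ be nondecreasing. Let $\hat F=F_{\hat m(\lambda^*)}$, and let $\tilde F$ be the isotonic least squares regression of $Y$ on variable 1. On the same event, $\hat F$ is a nondecreasing function of $x_1$ alone, and*
$$|\hat F(x_{(i)})-\tilde F(x_{(i)})|\le12VL\nu+2\lambda^*n/i^*\qquad(i=1,\dots,n).$$

If $\nu\log n=o(n^{-1/3})$ and $\log p=o(n^{1/3})$, the difference is $o(n^{-1/3})$ away from the boundary. Boosting then shares the cube-root asymptotics of isotonic regression (Brunk, 1970), although it is told neither the variable nor the shape.

## 5 Conclusions

Table 5.1 summarizes the setting of Corollary 1.

| learner | $\nu\le n^{-1/3}$ | $n^{-1/3}\le\nu\le\sqrt\theta$ | $\nu\ge\sqrt\theta$ |
|---|---|---|---|
| regression stumps | minimax rate $n^{-2/3}$ | $\nu^2$ | at least $\theta$ |
| $\pm1$-stumps | at least $\theta$ | at least $\theta$ | at least $\theta$ |

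Table 5.1: Worst-case rates under optimal stopping, up to logarithms, with $\theta=p^{1/3}n^{-2/3}$.

The results are limited to stumps, fixed $s$ and the independence conditions in (A) and (B). Where the table says "at least", we have no matching upper bound. For constant $\nu$ our hard function depends on $n$, and we do not know whether a fixed smooth function suffers the same loss.

## 6 Proofs

### 6.1 Contrasts and concentration

Let $\varepsilon^\circ=\varepsilon-\bar\varepsilon$. For regression stumps, $r_m=\varepsilon^\circ+\sum_je_{j,m}$, and all these vectors are centered. Write update $l$ as $c_lh_{j_l,t_l}$, so that $|c_l|=\nu\lambda_l/w(t_l)$. We call the step, and its split point $t_l$, *upward* if $c_l>0$ and *downward* if $c_l<0$. Replacing $Y$ by $-Y$ interchanges the two. The mean of a vector $v$ over a rank interval $I$ is $\bar v_I$.

Fix a variable and drop its index. For grid points $a<t<b$, define the *contrast*
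$$\psi_{a,t,b}=h_t-\frac{b-t}{b-a}h_a-\frac{t-a}{b-a}h_b.$$
It vanishes outside $(a,b]$. On $(a,b]$ it equals $\mathbf 1_{(t,b]}$ minus its mean there. Thus
$$G:=\|\psi_{a,t,b}\|^2=\frac{(t-a)(b-t)}{b-a},\qquad\langle v,\psi_{a,t,b}\rangle=G\,(\bar v_{(t,b]}-\bar v_{(a,t]}).\tag{6.1}$$

The $h_t$ with $0<t<1$ form a basis of the centered vectors. Define a linear functional $D$ by $D(h_t)=w(t)$. Since $w$ is concave, $D$ is nonnegative on contrasts. If step $l$ is upward at $t$, then $\langle r_l,h_u\rangle\le\lambda_lw(u)$ for all $u$, with equality at $u=t$. Therefore
$$\langle r_l,\psi_{a,t,b}\rangle\ge\lambda_lD(\psi_{a,t,b})\qquad\text{for all }a<t<b.\tag{6.2}$$

Let $y(u)=\frac12\log\{u/(1-u)\}$, and call $y(b)-y(a)$ the *$y$-length* of $(a,b]$.

**Lemma 1** *Let $\alpha=y(t)-y(a)$ and $\beta=y(b)-y(t)$, possibly infinite. Then*
$$\frac{G}{w(t)^2}\le2\min(\alpha,\beta),\qquad\frac{G}{w(t)}\le\Big(2+\frac4{\alpha+\beta}\Big)D(\psi_{a,t,b}).$$

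Proof: We have $u'-u=2w(u)w(u')\sinh\{y(u')-y(u)\}$. Substitution gives
$$\frac G{w(t)^2}=\frac{2}{\coth\alpha+\coth\beta},\qquad\frac{D}{w(t)}=1-\frac{\sinh\alpha+\sinh\beta}{\sinh(\alpha+\beta)}.$$
The first expression is at most $2\min(\alpha,\beta)$. The first divided by the second equals
$$\frac{2}{\tanh(\alpha/2)+\tanh(\beta/2)}\le2\coth\frac{\alpha+\beta}2\le2+\frac4{\alpha+\beta}.$$
The cases $a=0$ and $b=1$ follow by continuity. $\square$

Put $\kappa=3\sqrt{L/n}$, $\kappa'=3\sqrt{\log(pn)/n}$ and $\eta'=2\kappa'(\sigma+3V)$. Then $\eta=2\kappa(\sigma+3V)\le\eta'$ and $\lambda^*=2\eta'+128V\nu^2$.

**Lemma 2** *Under (A), the following hold on an event $\Omega$ of probability at least $1-12n^{-3/2}$.*

*(a) For each contrast $\psi$ of a variable $j\in S$, each $k\in S\setminus\{j\}$ and each $t$,*
$$|\langle\varepsilon,\psi\rangle|\le\sigma\kappa\|\psi\|,\qquad|\langle h_{k,t},\psi\rangle|\le\kappa\|\psi\|.$$
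*For $j\notin S$ the same holds with $\kappa'$.*

*(b) $|\bar\varepsilon|\le\sigma\kappa$, and all $n+1$ spacings of each variable in $S$ are at most $3L/n$.*

Proof: Each bound on the errors fails with probability at most $2e^{-n\kappa^2/2}$.

A rank interval $I$ of variable $j$ is a uniformly random subset of $n|I|$ observations, independent of variable $k$. Hoeffding's (1963) inequality for sampling without replacement shows that the mean of $h_{k,t}$ over $I$ exceeds $\kappa/(2\sqrt{|I|})$ in absolute value with probability at most $2e^{-n\kappa^2/2}$. The bound for contrasts follows from (6.1), since $G\le\min(t-a,b-t)$.

There are at most $2s^2n^3$ events for $j\in S$, and at most $2p^2n^3$ for $j\notin S$, where $\kappa'$ is used. Each group contributes at most $4n^{-3/2}$. A given spacing exceeds $3L/n$ with probability at most $e^{-3L}$. $\square$

A function of variable $k$ with total variation $v$ agrees on the sample with a constant plus a combination of the $h_{k,t}$ of $\ell_1$-norm at most $v$. So the second bound in (a) extends to it with a factor $v$.

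On $\Omega$ we can also pass from the sample to the population. The function $F_{j,m}$ is constant on the Voronoi cell of each observed value. For $j\in S$ these cells have length at most $6L/n$, and the oscillations of $f_j$ over them sum to at most $V$. Hence
$$\int_0^1e_{j,m}^2\le12L\big(\|e_{j,m}\|^2+V^2/n\big).\tag{6.3}$$

### 6.2 Tracing a contrast through the iterations

The next lemma is the main tool. It writes a given contrast in terms of contrasts centered at earlier split points, and applies (6.2) to each at the last time its split point was used.

**Lemma 3** *Work on $\Omega$, with $n\ge3$, and fix $j\in S$ and $m$. Suppose that all steps $l<m$ use variables in $S$, and that $P:=\sum_{l<m,\ j_l\ne j}|c_l|\le2V$. Put $e=e_{j,m}$.*

*(i) Let $f_j$ be nondecreasing on $(a,b]$. Let $c^*\ge0$ bound the coefficients of the upward steps $l<m$ on variable $j$ with $a<t_l<b$. Then, for grid points $a<x<b$,*
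$$\bar e_{(x,b]}-\bar e_{(a,x]}\ge-3Lc^*-\eta/\|\psi_{a,x,b}\|.$$

*(ii) Let $\nu\le1/8$, and let $x$ be the split point of an upward step $l<m$ on variable $j$. Then*
$$\langle e,h_x\rangle\ge w(x)\Big\{\tfrac12\min_{l<m}\lambda_l-32\nu^2\max_{l<m}\lambda_l-\eta\Big\}.$$

Proof: Fix $a<x<b$ and put $G=\|\psi_{a,x,b}\|^2$. For $0\le l\le m$, let $\mathcal K_l$ consist of $a$, $b$ and the split points in $(a,b)$ of the upward steps on variable $j$ at times $l,\dots,m-1$. Set
$$a_l=\max(\mathcal K_l\cap[a,x]),\qquad b_l=\min(\mathcal K_l\cap[x,b]),\qquad u_l=\psi_{a_l,x,b_l},$$
with $u_l=0$ if $x\in\mathcal K_l$. The intervals $[a_l,b_l]$ increase with $l$. We have $u_m=\psi_{a,x,b}$ and $\|u_l\|^2\le G$.

Let $\Lambda$ be the set of $l$ for which $[a_{l+1},b_{l+1}]\ne[a_l,b_l]$. These are exactly the upward steps on variable $j$ with $a_{l+1}<t_l<b_{l+1}$. For $l\in\Lambda$ we have $t_l\in\{a_l,b_l\}$, and the definition of contrasts gives
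$$u_{l+1}-u_l=\pi_l\psi_l,\qquad\psi_l=\psi_{a_{l+1},t_l,b_{l+1}}.$$
Here $\pi_l$ is the value at $x$ of the tent function on $[a_{l+1},b_{l+1}]$ with peak 1 at $t_l$. Write $G_l=\|\psi_l\|^2$ and $D_l=D(\psi_l)$.

Consider the increment
$$\langle r_{l+1},u_{l+1}\rangle-\langle r_l,u_l\rangle=\langle r_l,u_{l+1}-u_l\rangle-c_l\langle h_{j_l,t_l},u_{l+1}\rangle.$$
The product $\langle h_{j,t},u_{l+1}\rangle$ is nonnegative, and vanishes unless $a_{l+1}<t<b_{l+1}$. There are three cases.

- If $l\in\Lambda$, then $\langle h_{j,t_l},u_l\rangle=0$, so $\langle h_{j,t_l},u_{l+1}\rangle=\pi_lG_l$. By (6.2) the increment is at least $\pi_l(\lambda_lD_l-c_lG_l)$.
- For any other step on variable $j$, the increment is nonnegative.
- For a step on another variable, it is at least $-\kappa|c_l|\sqrt G$.

Summing over $l$ gives
$$\langle r_m,u_m\rangle\ge\langle r_0,u_0\rangle+\sum_{l\in\Lambda}\pi_l(\lambda_lD_l-c_lG_l)-\kappa P\sqrt G.\tag{6.4}$$
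By Lemma 2, replacing $r_0$ by $f_j$ costs at most $\kappa(\sigma+V)\sqrt G$. Replacing $r_m$ by $e$ costs at most $\kappa(\sigma+V+P)\sqrt G$. Thus
$$\langle e,u_m\rangle\ge\langle f_j,u_0\rangle+\sum_{l\in\Lambda}\pi_l(\lambda_lD_l-c_lG_l)-\eta\sqrt G.\tag{6.5}$$

(i) Monotonicity gives $\langle f_j,u_0\rangle\ge0$. At most one $l\in\Lambda$ has $t_l=x$, and for it $\pi_lG_l\le G$. If $t_l=a_l<x$, then
$$\pi_lG_l=\|u_{l+1}\|^2\,\frac{a_l-a_{l+1}}{x-a_{l+1}}\le G\log\frac{x-a_{l+1}}{x-a_l}.$$
These terms sum to at most $G\log n$, as do those with $t_l=b_l>x$. So
$$\sum_{l\in\Lambda}\pi_lG_l\le3LG.\tag{6.6}$$
Now use $D_l\ge0$ in (6.5), and divide by $G$.

(ii) Take $a=0$ and $b=1$. Then $u_0=0$ and $u_m=h_x$, so $\sum_\Lambda\pi_lD_l=w(x)$ by linearity of $D$.

Call $l\in\Lambda$ *short* if $(a_{l+1},b_{l+1}]$ has $y$-length below $16\nu$. If $l$ is not short, Lemma 1 gives
$$c_lG_l=\nu\lambda_lG_l/w(t_l)\le(2\nu+1/4)\lambda_lD_l\le\lambda_lD_l/2.$$
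For short $l$, use $\pi_lw(t_l)\le w(x)$, which follows from concavity. By Lemma 1, $\pi_lG_l/w(t_l)$ is then at most $2w(x)$ times the increase in $y$-length from $[a_l,b_l]$ to $[a_{l+1},b_{l+1}]$. These increases sum to at most $16\nu$ over the short steps. Hence
$$\sum_{l\text{ short}}\pi_lc_lG_l\le32\nu^2w(x)\max_{l<m}\lambda_l.$$
Insert both bounds in (6.5), where now $\sqrt G=w(x)$. $\square$

It follows that no update is undone before the stopping time. This is a finite-step, multivariate counterpart of the monotonicity of coefficient paths in Hastie et al. (2007).

**Lemma 4** *Work on $\Omega$, with $n\ge3$, $\nu\le1/8$ and $\lambda\ge\lambda^*$. For all $m\le\hat m(\lambda)$:*

*(a) each step $l<m$ has $j_l\in S$, $\lambda_l\le2V$ and $|c_l|\le4V\nu$;*

*(b) for each $l<m$, $\langle e_{j_l,m},h_{j_l,t_l}\rangle$ is nonzero and has the sign of $c_l$;*

*(c) $\sum_{l<m}|c_l|\le V$.*

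Proof: We use induction on $m$, the case $m=0$ being trivial. If the claims hold at $m$, Lemma 2 gives, for all $j$ and $t$,
$$|\langle r_m-e_{j,m},h_{j,t}\rangle|\le\kappa'(\sigma+2V)w(t)\le\lambda w(t)/4.\tag{6.7}$$
Let $m<\hat m(\lambda)$, so that $\lambda_m>\lambda$. Since $e_{j,m}=0$ outside $S$, we get $j_m\in S$. Each $e_{j,m}$ has oscillation at most $2V$. By (6.1) and (6.7), $\lambda_m\le2Vw(t_m)+\lambda_m/4$. Hence $\lambda_m\le4Vw(t_m)$, which proves (a) at $m+1$.

Now $\sum_{l\le m}|c_l|\le2V$, so Lemma 3(ii) applies at $m+1$. Its bracket is strictly larger than $\lambda/2-64V\nu^2-\eta\ge0$. With the symmetric statement for downward steps, this proves (b).

For (c), fix $j$. By (b), all updates at one split point have the same sign. Let $\chi_1,\dots,\chi_q$ be these signs from left to right, and set $\chi_0=\chi_{q+1}=0$. The split points cut the sample into rank intervals $I_0,\dots,I_q$. Let $v_i$ be the value of $F_{j,m+1}$ on $I_i$, and let $\phi_i$ be the mean of $f_j-\bar f_j$ there.

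For any centered $e$,
$$(b-a)\,\bar e_{(a,b]}=\langle e,h_a\rangle-\langle e,h_b\rangle.\tag{6.8}$$
So (b) implies $(\chi_i-\chi_{i+1})(\phi_i-v_i)\ge0$. Summation by parts gives
$$\sum_{l\le m,\ j_l=j}|c_l|=\sum_{i=0}^q(\chi_i-\chi_{i+1})v_i\le\sum_{i=1}^q\chi_i(\phi_i-\phi_{i-1})\le\mathrm{TV}(f_j).$$
Sum over $j$. $\square$

### 6.3 Upper bounds

Our use of the signs in Lemma 4(b) at local extremes of the fit follows the theory of taut strings (Mammen and van de Geer, 1997; Davies and Kovac, 2001). The pointwise balance of bias and noise is familiar from isotonic regression (Zhang, 2002).

*Proof of Theorem 4:* Work on $\Omega$. Write $F=F_{j,\hat m(\lambda)}$. Let $B_-$ consist of the ranks $i-k,\dots,i$, and $B_+$ of the ranks $i,\dots,i+k$. We claim that
$$|e(x_{(i)})|\le\omega_i(k)+\max(|\bar e_{B_-}|,|\bar e_{B_+}|).\tag{6.9}$$

Let $I=(a,b]$ be the largest rank interval containing rank $i$ on which $F\ge F(x_{(i)})$. Then $a$ is $0$ or an upward split point, and $b$ is $1$ or a downward split point. Lemma 4(b) and (6.8) give $\bar e_I\ge0$. If $I\subset B_-\cup B_+$, then $F(x_{(i)})\le\bar F_I$ yields $-e(x_{(i)})\le\omega_i(k)$. Otherwise $I$ contains $B=B_-$ or $B=B_+$, and $F(x_{(i)})\le\bar F_B$ yields $-e(x_{(i)})\le\omega_i(k)+|\bar e_B|$. The other direction is symmetric, so (6.9) holds.

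By the stopping rule and (6.7), $|\langle e,h_t\rangle|\le2\lambda w(t)$ for all $t$. Consider a run $I$ of $N$ ranks, all at distance less than $i^*$ from $i$. Its endpoints have $w\le\sqrt{2i^*/n}$, so (6.8) gives
$$|\bar e_I|\le6\lambda\sqrt{ni^*}/N.\tag{6.10}$$
With (6.9) this proves (4.1).

For (4.2), assume by symmetry that $f_j$ is nondecreasing on the window of ranks $i-d,\dots,i+d$. Let $B$ be $B_-$ or $B_+$. The parts $I'$ and $I''$ of the window to the left and right of $B$ each contain at least $d/2\ge k$ ranks. Apply Lemma 3(i) to $I'\cup B$ and to $B\cup I''$, with $c^*=4V\nu$. Both contrasts have $G\ge k/(2n)$. We obtain
$$\bar e_{I'}-\xi\le\bar e_B\le\bar e_{I''}+\xi,\qquad\xi=12VL\nu+\eta\sqrt{2n/k}.$$
Bound the outer means by (6.10), and use (6.9). $\square$

*Proof of Theorem 1:* The claim about selected variables is Lemma 4(a). Fix $j\in S$ and $\lambda\ge\lambda^*$, and put $e=e_{j,\hat m(\lambda)}$. Since $e$ is centered with oscillation at most $2V$, we have $|e|\le2V$.

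*Monotone $f_j$.* Let $\rho_i$ be the minimum of $2V$ and of the numbers $\omega_i(k)+\eta\sqrt{2n/k}$ with $2\le2k<i^*$. Taking $d=i^*-1$ in (4.2) gives
$$|e(x_{(i)})|\le\rho_i+12VL\nu+24\lambda\sqrt{n/i^*}.$$
For $0<\tau\le V$, let $k=\lceil2n\eta^2/\tau^2\rceil\le3n\eta^2/\tau^2$. If $\rho_i>2\tau$, then $i^*\le2k$ or $\omega_i(k)>\tau$. The first holds for at most $4k$ indices. The second holds for at most $2kV/\tau$, because $\sum_i\omega_i(k)\le2kV$.

The fraction of indices with $\rho_i>2\tau$ is therefore at most $\min(1,18V\eta^2/\tau^3)$. Integration against $8\tau\,d\tau$ gives $n^{-1}\sum_i\rho_i^2\le C(V\eta^2)^{2/3}$. Hence
$$\|e\|^2\le CL^2(n^{-2/3}+\nu^2+\lambda^2).\tag{6.11}$$

*Lipschitz $f_j'$.* We may assume $\lambda\le1$, and we note that $|f_j'|\le V+M$. Put $\delta=\lambda^{1/3}$. For $i^*\ge3$ let $d=\min(\lceil n\delta\rceil,i^*-1)$.

If $f_j$ is monotone on $[x_{(i-d)},x_{(i+d)}]$, use (4.2) with $k=\min(\lceil n\delta^2\rceil,\lfloor d/2\rfloor)$. Here $\omega_i(k)\le CL\delta^2$ by Lemma 2(b), and $\eta\le\lambda$. Otherwise $f_j'$ has a zero in this interval, so $\omega_i(d)\le CL^2\delta^2$, and we use (4.1) with $k=d$. In both cases
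$$|e(x_{(i)})|\le C\big(L^2\lambda^{2/3}+L\nu+\lambda\sqrt{n/i^*}\big).$$
The four remaining indices contribute $O(1/n)$ to $\|e\|^2$. Thus $\|e\|^2\le CL^4(\lambda^{4/3}+\nu^2)$.

Finally take $\lambda=\lambda^*$. Since $f-\hat F=\sum_{j\in S}e_{j,\hat m(\lambda^*)}-\bar\varepsilon$, both assertions follow from (6.3) and Lemma 2(b). $\square$

*Proof of Corollary 2:* Let $e$ and $r$ be the error and the residual at the stopping time. Suppose that $t$ is a downward split point. Let $a<t<b$ be the nearest upward split points, or $0$ and $1$ where there are none. Then $e$ is nondecreasing on $(a,b]$, so $\langle e,\psi_{a,t,b}\rangle\ge0$. Lemma 4(b) makes this product negative. Hence all steps are upward.

For a split point $t$, apply (6.4) and (6.6) with $x=t$, $u_0=0$ and $P=0$. This gives
$$\bar r_{(t,b]}-\bar r_{(a,t]}\ge-12VL\nu\qquad(a<t<b).$$
Also $|\bar r_I|\le\lambda^*/|I|$ for each rank interval $I$, by (6.8).

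Let $t$ be the left end of the constant piece of $\hat F$ containing rank $i$, and let $b\ge i/n$. If $t\ge i/(2n)$, compare $(t,b]$ with $(0,t]$. Otherwise $b-t\ge i/(2n)$. In both cases $\bar r_{(t,b]}\ge-12VL\nu-2\lambda^*n/i$. Since $\hat F$ is nondecreasing,
$$\hat F(x_{(i)})\le\min_{b\ge i/n}\bar Y_{(t,b]}+12VL\nu+2\lambda^*n/i.$$
The classical formula $\tilde F(x_{(i)})=\max_{a<i/n}\min_{b\ge i/n}\bar Y_{(a,b]}$ gives the upper bound. The lower bound is symmetric. $\square$

### 6.4 Long paths overfit

From now on assume (B), with $S=\{1\}$ and $V=1$, so that $L=\log n$. Inequalities are asserted for large $n$, and constants may depend on $\sigma$. Condition (B) gives
$$\theta\ge L^{30}n^{-2/3},\qquad p/n\le\theta\le1/p.$$

**Lemma 5** *With probability tending to one, the following holds. Suppose that the first $m_0$ steps use only variable 1 and that $\|e_{1,m_0}\|^2\le\theta L^{-26}$. Then every $m\ge m_0$ satisfies*
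$$T:=\nu\sum_{m_0\le l<m}\lambda_l\le\frac1{48}\qquad\text{or}\qquad R(F_m)\ge\theta L^{-24}.$$
*The same holds for $\pm1$-stumps with $m_0=0$.*

Proof: We work on $\Omega$ and on further events which do not depend on the iteration.

*Step 1: a small level requires a large change of the noise.* We show that, with probability tending to one, for all $l$ and all $\tau\in[\theta,L^{-4}/8]$,
$$\|r_l-\varepsilon^\circ\|^2\le\tau\quad\Longrightarrow\quad\lambda_l\ge L^{-3}\theta^{3/2}\tau^{-1/2}.\tag{6.12}$$

Let $k\in[2,n/p]$ be a power of two. Split the ranks into $k$ nearly equal blocks, each of length at least $1/(2k)$. Let $\Pi_j$ project onto the centered vectors which are constant on the blocks of variable $j$. Put $\Gamma=\sum_j\Pi_j$ and
$$q=\langle\varepsilon,\Gamma\varepsilon\rangle=\sum_j\|\Pi_j\varepsilon\|^2.$$
By permutation invariance, $\mathbb E\Pi_j$ is $(k-1)/(n-1)$ times the centering projection. Independence of the variables gives
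$$\mathbb E\operatorname{tr}\Gamma^2=p(k-1)+p(p-1)(k-1)^2/(n-1)\le2pk.$$
Hence $\mathbb Eq=\sigma^2p(k-1)/n$, $\operatorname{Var}q\le4\sigma^4pk/n^2$ and $\mathbb E\|\Gamma\varepsilon\|^2\le2\sigma^2pk/n$. By the inequalities of Chebyshev and Markov,
$$q\ge pk/(nL),\qquad\|\Gamma\varepsilon\|^2\le L^2pk/n\le L^3q$$
for all such $k$, except with probability $O(1/p+1/L)$.

Choose $k$ with $4L^4\tau\le pk/n<8L^4\tau$. It lies in $[2,n/p]$, and $q\ge4L^3\tau$. Under the premise of (6.12),
$$\langle r_l,\Gamma\varepsilon\rangle\ge q-\sqrt{\tau L^3q}\ge q/2.$$
For either learner, $|\langle r_l,\mathbf 1_I\rangle|\le\lambda_l$ for all rank intervals $I$. So $\|\Pi_jr_l\|\le2k\lambda_l$ and $\langle r_l,\Gamma\varepsilon\rangle\le2k\lambda_l\sqrt{pq}$. It follows that
$$\lambda_l^2\ge\frac1{16nkL}\ge\frac{\theta^3}{128L^5\tau},$$
which proves (6.12).

*Step 2: a long path lowers the training error.* Suppose that $T>1/48$. Put
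$$z=e_{1,m_0},\qquad H=F_m-F_{m_0},\qquad\Delta=\|r_{m_0}\|^2-\|r_m\|^2,$$
so that $r_{m_0}=\varepsilon^\circ+z$. Let $l$ minimize $\lambda_l$ over $m_0\le l<m$, and put $H'=F_l-F_{m_0}$. By (2.1), $\lambda_lT\le\Delta$. Moreover,
$$\Delta\ge\|r_{m_0}\|^2-\|r_l\|^2=\|H'\|^2+2\langle r_l,H'\rangle\ge\|H'\|^2-2\lambda_lT.$$
Thus $\|H'\|^2\le3\Delta$, and $\|r_l-\varepsilon^\circ\|^2\le\tau:=\theta+6\Delta$.

If $\tau>L^{-4}/8$, then $\Delta\ge L^{-5}$. Otherwise (6.12) gives $T\le L^3\Delta\sqrt\tau\,\theta^{-3/2}$. Since $T>1/48$, this forces $\Delta\ge\theta L^{-4}$. Then $\tau\le2L^4\Delta$, and
$$T\le L^6\Delta^{3/2}n/\sqrt p.\tag{6.13}$$
In both cases $\|z\|^2\le\Delta/2$. Since
$$\Delta=2\langle\varepsilon^\circ+z,H\rangle-\|H\|^2\le2\langle\varepsilon^\circ,H\rangle+\|z\|^2,$$
we conclude that
$$\langle\varepsilon^\circ,H\rangle\ge\Delta/4.\tag{6.14}$$

*Step 3: correlation with the noise forces population variance.* Write $H=\sum_jH_j(x_j)$. Let $v^2=\operatorname{Var}_XH(X)$, which equals $\sum_j\operatorname{Var}_XH_j$ by independence.

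For each power of two $\delta\in[n^{-2},1]$, partition the ranks into at most $5L/\delta$ blocks, each a singleton or of $y$-length at most $\delta$. To do so, make the first and last ranks singletons and form maximal blocks from left to right. Two consecutive blocks then have total $y$-length above $\delta$, while $y(1-1/n)-y(1/n)\le L$.

Let $Q_j$ average over these blocks for variable $j$. For a dictionary element $g$ on that variable, $(I-Q_j)g$ is zero or a multiple of a contrast within one block. By Lemma 1 its norm is at most $\sqrt G/w(t)\le\sqrt\delta$. Lemma 2 therefore gives
$$\sum_j\langle\varepsilon^\circ,(I-Q_j)H_j\rangle\le L\sqrt{\delta/n}\;T.$$

Let $d_{ij}$ be the length of the Voronoi cell of $X_{ij}$ in $[0,1]$. The function $H_j$ is constant on these cells, and $Q_j\varepsilon^\circ$ is centered. By the Cauchy–Schwarz inequality,
$$\sum_j\langle Q_j\varepsilon^\circ,H_j\rangle\le v\sqrt W,\qquad W=\sum_{i,j}\frac{(Q_j\varepsilon^\circ)_i^2}{n^2d_{ij}}.$$
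The cell at a given rank is at least half as long as the sum of the two adjacent spacings. That sum has a $\mathrm{Beta}(2,n-1)$ distribution, so the inverse cell length has mean at most $2n$. Given the predictors, $(Q_j\varepsilon^\circ)_i$ has second moment at most $\sigma^2$ divided by the size of its block. Hence $\mathbb EW$ is at most $2\sigma^2p/n$ times the number of blocks.

By Markov's inequality, with probability tending to one, $W\le L^4p/(n\delta)$ for all the above $\delta$, and $W\le L^2p$ for the partition into singletons. With (6.14) this yields
$$\frac\Delta4\le L^2\sqrt{\frac p{n\delta}}\;v+L\sqrt{\frac\delta n}\;T,\qquad\frac\Delta4\le L\sqrt p\;v.\tag{6.15}$$

If $\tau>L^{-4}/8$, the second inequality gives $v^2\ge L^{-13}/p\ge\theta L^{-13}$.

Otherwise let $\delta$ be the largest power of two not exceeding $p/(64n\Delta L^{14})$. It lies in $[n^{-2},1]$, because $pL^{-4}/n\le\Delta\le1$. By (6.13), the term containing $T$ in (6.15) is at most $\Delta/8$. So
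$$v^2\ge\Delta/(8192L^{18})\ge\theta L^{-23}.$$

Finally, (6.3) gives $\operatorname{Var}_X(F_{m_0}-f)\le\theta L^{-24}$. The triangle inequality for standard deviations shows that $R(F_m)\ge\theta L^{-24}$. $\square$

### 6.5 Lower bounds

Under (B), $R(F_m)$ is at least the variance of the component of $f-F_m$ in variable 1.

*Proof of Theorem 3:* Take $\ell_n=\theta L^{-27}$. With probability tending to one, $\|e_{1,0}\|^2\le2\ell_n$, so Lemma 5 applies with $m_0=0$. If $T\le1/48$, the component of $F_m$ in variable 1 has total variation at most $1/24$. Then
$$R(F_m)\ge\ell_n(1-\ell_n)(23/24)^2.$$
Otherwise $R(F_m)\ge\theta L^{-24}$. $\square$

**Lemma 6** *Use regression stumps. Suppose that $f_1$ is linear on an interval $J\subset[1/4,3/4]$ and rises there by at least $1/2$. With probability tending to one, if the hypothesis of Lemma 5 holds with $m_0\le N$ for a positive integer $N$, then*
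$$\inf_mR(F_m)\ge\min\{\theta L^{-24},\ c|J|/N^2\},$$
*where $c>0$ is an absolute constant.*

Proof: By Lemma 5 we need only consider $m\le m_0$, or $m>m_0$ with $T\le1/48$. With probability tending to one, all stumps which jump in $J$ have $w\ge1/3$. On $J$, the function $F_{1,m}$ is then a step function with at most $N$ jumps, plus a remainder of total variation at most $1/16$.

Cut $J$ into $4N$ equal cells. On each of them $f_1$ rises by $\rho\ge1/(8N)$. At most $N$ cells have one of the $N$ jumps in their interior. On at most $N$ cells the remainder varies by more than $1/(16N)$, which is at most $\rho/2$.

On each of the other cells, of which there are at least $2N$, the conditional standard deviation of $f_1-F_{1,m}$ is at least $\rho/\sqrt{12}-\rho/4\ge\rho/26$. These cells have total length at least $|J|/2$. $\square$

*Proof of Theorem 2, general $\nu$:* Put
$$\ell=\min\{200^{-2},\ \theta L^{-29}\nu^{-2}\},\qquad N=\lceil3L/\nu\rceil.$$
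Note that $\ell\ge n^{-2/3}$. Let $f_1$ be zero on $[0,1/2]$, rise linearly to one on $J=[1/2,1/2+\ell]$, and equal one afterwards. Let $(a,b]$ be the rank interval of the observations in $J$. With probability tending to one, $\Omega$ holds and
$$0.45\le a<b\le0.55,\qquad b-a\le2\ell,\qquad\|r_0\|\le2\sigma+1.$$

Write $e_m=e_{1,m}=\gamma_mg+z_m$, where $g=h_{1,b}/w(b)$ and $z_m\perp g$. Call $m$ *regular* if $m\le N$ and all steps before $m$ are upward on variable 1. We first bound $z_m$ for regular $m$.

*Outside the ramp.* Let $l<m$ have $t_l>b$, and put $\psi=\psi_{b,t_l,1}$. Since $e_l$ is nonincreasing on $(b,1]$, (6.2) gives $\lambda_lD(\psi)\le\eta\|\psi\|$. Lemma 1 gives $D(\psi)\ge\|\psi\|^2/\{2w(t_l)\}$. Together these show that $\|c_l\psi\|\le2\nu\eta$.

On $(b,1]$, the deviation of $e_m$ from its mean there is minus the sum of these vectors $c_l\psi$. Its norm is thus at most $2\nu\eta N$. The same bound holds on $(0,a]$.

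*Inside the ramp.* Take $k=\lceil(n\ell)^{2/3}\rceil$. For a rank $i$ in $(a,b]$, define $B_\pm$ as in (6.9). That inequality holds here because $F_{1,m}$ is monotone. We have $\omega_i(k)\le3Lk/(n\ell)$.

Consider the window of ranks between $n/4$ and $3n/4$. Its coefficients are at most $C\nu$, since $\lambda_l\le\|r_0\|$. The parts of the window on either side of $B_\pm$ have length at least $0.1$. So the means of $e_m$ over them are at most $4\|e_m\|$ in absolute value. Applying Lemma 3(i) on both sides of $B_\pm$ gives
$$|e_m(x_{(i)})|\le4\|e_m\|+CL\{\nu+(n\ell)^{-1/3}\}.$$

Now $\|z_m\|$ is the distance from $e_m$ to the vectors which are constant on $(0,b]$ and on $(b,1]$. Use as constants the means of $e_m$ over $(0,a]$ and $(b,1]$. The first is at most $1.5\|e_m\|$ in absolute value. We obtain
$$\|z_m\|\le9\sqrt\ell\,\|e_m\|+\zeta,\qquad\zeta=CL(\nu\sqrt\ell+n^{-1/3}).$$
Since $\sqrt\ell\le1/200$, it follows that
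$$\|z_m\|\le10\sqrt\ell\,|\gamma_m|+2\zeta.\tag{6.16}$$

*Geometric decay of $\gamma_m$.* Initially $0\le\gamma_0\le1$. Suppose that $m$ is regular and $20\zeta\le\gamma_m\le1$. By (6.16) and Lemma 2, each dictionary element $g'$ satisfies
$$|\langle r_m,g'\rangle-\gamma_m\langle g,g'\rangle|\le\xi:=10\sqrt\ell\,\gamma_m+3\zeta\le\gamma_m/5.$$
Hence $4\gamma_m/5\le\lambda_m\le\gamma_m+\xi$, and the selected stump has $\langle g,g_m\rangle\ge3/5$. Stumps on other variables have correlation $O(\kappa')$ with $g$, and downward stumps on variable 1 have negative correlation. So step $m$ is upward on variable 1.

From $\gamma_{m+1}=\gamma_m-\nu\lambda_m\langle g,g_m\rangle$ we get
$$-4\zeta\le-\nu\xi\le\gamma_{m+1}\le(1-\nu/3)\gamma_m.$$
Since $(1-\nu/3)^N\le1/n<20\zeta$, there is a regular $m_0\le N$ with $|\gamma_{m_0}|\le20\zeta$. By (6.16),
$$\|e_{m_0}\|^2\le(23\zeta)^2\le C\theta L^{-27}\le\theta L^{-26}.$$
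Lemma 6 now applies. Because $c\ell/N^2\ge L^{-32}\min(\nu^2,\theta)$, the first assertion follows.

*Proof of Theorem 2, linear $f$:* Let $\nu^2\le\theta L^{-K}$ and $f(x)=x_1$, and work on $\Omega$. Put
$$\lambda^{(q)}=2^q(\nu+n^{-1/3}),\qquad m^{(q)}=\hat m(\lambda^{(q)}),\qquad q=0,1,\dots$$
All these levels exceed $\lambda^*$. By (6.11), $\|e_{1,m^{(q)}}\|^2\le CL^2(\lambda^{(q)})^2$.

By Lemma 4, each step $l<m^{(0)}$ uses variable 1. It lowers $\|e_{1,l}\|^2$ by at least
$$2\nu\lambda_l(\lambda_l-\sigma\kappa)-\nu^2\lambda_l^2\ge\nu\lambda_l^2.$$
Therefore $m^{(q)}-m^{(q+1)}\le CL^2/\nu$. Also $m^{(q)}=0$ once $\lambda^{(q)}\ge2$, by Lemma 4(a). Thus $m_0=m^{(0)}\le CL^3/\nu$, and
$$\|e_{1,m_0}\|^2\le CL^2(\nu^2+n^{-2/3})\le\theta L^{-26}.$$
Lemma 6 with $J=[1/4,3/4]$ gives $\inf_mR(F_m)\ge\nu^2L^{-7}$. $\square$
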